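# Random measures for which weighting is the same as rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighting the law of a Gaussian multiplicative chaos by its mass at a point $x$ has the same effect as multiplying the measure by $e^{C(x,\cdot)}$, where $C$ is the covariance. For a single random variable, the corresponding property is shared by the lognormal distribution and infinitely many others. We show that for random measures it becomes a characterisation. Let $C$ be a log-correlated covariance with parameter $\gamma^2<2d$, suitably smooth off the diagonal, on a connected open subset of $\mathbb R^d$, $d\ge2$. Then every random measure with this property, assumed to have positive dimension if $\gamma^2\ge d$, is a Gaussian multiplicative chaos times one independent random constant. The constant is absent for the planar Dirichlet free field. No underlying Gaussian field, independence or spatial invariance is assumed. A companion result concerns continuous processes with locally bounded second moments on a path-connected metric space: those that are both log-symmetric and R-symmetric are lognormal up to one independent factor.

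**AMS 2020 subject classifications:** Primary 60G57, 62E10; secondary 60G15.

**Keywords and phrases:** double symmetry, Gaussian multiplicative chaos, lognormal distribution, Palm distribution, weighted distribution.

## 1. Introduction

Let $\Lambda$ be a positive random variable with mean one. Weighting its distribution by its value is the same as rescaling it if, for some $s\ge0$,

$$E\{\Lambda F(\Lambda)\}=EF(e^{s^2}\Lambda)\quad\text{for all measurable }F\ge0. \tag{1}$$

For $s=0$ this forces $\Lambda=1$. For $s>0$, one solution is the lognormal distribution with parameters $-s^2/2$ and $s^2$. Others arise on multiplying its density by a function of $\log y$ with period $s^2$, and all solutions have the same moments. See Vardi, Shepp and Logan [22], Pakes [17] and the survey [2].

Jones and Arnold [11] arrived at (1) by asking which distributions are both log-symmetric and R-symmetric in the sense of [16]. The square of such a *doubly symmetric* variable, once normalised, satisfies (1). They used the periodic solutions to refute the suggestion of Jones [10] that only the lognormal is doubly symmetric.

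This paper concerns the same equation for a random Radon measure $M$ on an open set $D\subset\mathbb R^d$. Given a kernel $C$, write $C_x=C(x,\cdot)$ and $T_xM=e^{C_x}M$. The equation is

$$E\int_D F(x,M)\,M(dx)=\int_D EF(x,T_xM)\,dx\quad\text{for all measurable }F\ge0. \tag{2}$$

It is understood to include the statement that $T_xM$ is almost surely Radon for almost every $x$. In words, the Palm version of $M$ at $x$ is a nonrandom multiple of $M$.

The lognormal solution of (2) is Kahane's Gaussian multiplicative chaos [12], the renormalised exponential of a Gaussian field with covariance $C$. For that measure, (2) describes the rooted, or Peyrière, measure and is a basic tool of the theory [5, 9, 18]. The Poisson process is characterised by its Palm versions [15], and we ask whether the same is true of the chaos.

There are two reasons for doubt. First, the periodic solutions survive on finite index sets [7], and also for cascades with logarithmic correlations (Section 3.3). Second, moments cannot settle the matter, since a log-correlated chaos has only finitely many positive integer moments.

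We prove that, for $d\ge2$ and under the conditions of Section 2, all that remains of the periodic freedom is a single constant factor satisfying (1). The closest earlier characterisations start from a Gaussian object. Shamov [19] characterises the chaos as a function of a given Gaussian field, through its response to Cameron–Martin shifts. Allez, Rhodes and Vargas [1] solve a scaling equation that contains an independent lognormal factor. Here the Gaussian field has to be produced from (2). That a measure already known to be a chaos determines its field was shown for the free field in [6].

Section 2 contains the main result and Section 3 gives examples. Section 4 derives a criterion for convergence to the chaos when $\gamma^2<d$, and returns to double symmetry, now for processes.

## 2. Main result

Let $D\subset\mathbb R^d$ be open and connected, with $d\ge2$. Let $C$ be a symmetric nonnegative definite kernel of the form

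$$C(x,y)=\gamma^2\log\frac1{|x-y|}+g(x,y),\qquad 0\le\gamma^2<2d. \tag{3}$$

We assume that $g$ is continuous on $D\times D$ and three times continuously differentiable off the diagonal. We also assume that, for some $\beta\in(0,1]$, its derivatives of order $j=1,2,3$ are $O(|x-y|^{\beta-j})$ on compact sets. Write $(f,f')=\iint f(x)C(x,y)f'(y)\,dx\,dy$ and put

$$s^2=\inf\Big\{(f,f):f\in C_c^\infty(D),\ \int f=1\Big\},\qquad C^\circ=C-s^2. \tag{4}$$

Thus $s^2$ is the largest constant that can be subtracted from $C$ to leave a covariance.

Choose $f_1,f_2,\ldots$ orthonormal and complete, with respect to $(\cdot,\cdot)$, among test functions with integral zero. Put $h_j(x)=\int C(x,y)f_j(y)\,dy$ and $h(x)=(h_j(x))_j$. The squared distance from a test function $f$ to the span of the $f_j$ is $s^2(\int f)^2$. Hence, if $X=(X_j)$ is a sequence of independent standard normal variables, $\sum X_jh_j$ is a Gaussian field with covariance $C^\circ$. Its chaos is

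$$\mu=\mu_X=\lim_n\ \exp\Big\{\sum_{j\le n}\big(X_jh_j(x)-\tfrac12h_j(x)^2\big)\Big\}\,dx .$$

Say that a measure $M$ has *positive dimension* if

$$\liminf_{r\to0}\frac{\log M(B(x,r))}{\log r}>0\quad\text{for $M$-almost every }x.$$

We use the following standard facts ([4], [5] Chapter 3, [18], [19]). The limit $\mu$ exists, and its law depends only on $C^\circ$. Almost surely it has positive dimension and charges every ball. Finally,

$$E\int F(x,X)\,\mu(dx)=\int EF(x,X+h(x))\,dx,\qquad \mu_{X+h(x)}=e^{C^\circ_x}\mu_X, \tag{5}$$

the second identity holding for almost every $(x,X)$.

We also need two facts from analysis. Let $H(z,z')$ be the matrix of mixed derivatives $\partial_{z_i}\partial_{z'_j}C(z,z')$. For a bounded vector field $v$ with compact support in $D$, put

$$k_v(x)=\int v(z)\cdot\nabla_zC(z,x)\,dz .$$

This is a continuous function. If $v,v'$ are supported in a compact set $A$ and $1<p<\infty$, then

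$$\Big|\iint_{|z-z'|>\epsilon}v(z)^TH(z,z')v'(z')\,dz\,dz'\Big|\le c_A\|v\|_2\|v'\|_2,\qquad \|\nabla k_v\|_{L^p(A)}\le c_{A,p}\|v\|_p, \tag{6}$$

uniformly in $\epsilon$. For $d\ge3$ these follow from Young's inequality, because $H=O(|z-z'|^{-2})$ is locally integrable. For $d=2$, $H$ differs from $\gamma^2\nabla^2\log|z-z'|$ by a term of order $|z-z'|^{\beta-2}$, and (6) follows from the Calderón–Zygmund inequality ([21], Chapter II).

**Theorem 1.** *Let $D$ and $C$ be as above, and let $M$ be a random Radon measure on $D$. If $\gamma^2\ge d$, assume that $M$ almost surely has positive dimension. Then $M$ satisfies (2) if and only if it is distributed as $\Lambda\mu$, where $\mu$ is the Gaussian multiplicative chaos with covariance $C-s^2$ and $\Lambda$ is an independent solution of (1). In particular, if $s=0$, the chaos is the only such solution.*

*Proof.* Sufficiency follows from (1) and (5). Suppose, conversely, that (2) holds.

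Taking $F$ to depend only on $x$ gives $EM(dx)=dx$. Taking $F=I(M\{x\}>0)$ shows that $M$ has no atoms. Taking $F=I(x\in Q,\ M(Q)=0)$ shows that it charges every ball $Q$. If $\gamma^2<d$ and $0<\alpha<d-\gamma^2$, then for compact $A$,

$$E\iint_{A\times A}|x-y|^{-\alpha}M(dx)M(dy)=\iint_{A\times A}|x-y|^{-\alpha}e^{C(x,y)}\,dx\,dy<\infty .$$

So $M$ has positive dimension in every case.

We work on the space $\mathcal M$ of nonatomic Radon measures, with $P$ the law of $M$. "Almost every $(x,M)$" refers to $dx\,P(dM)$. By (2), any given $P$-null set is avoided by $T_xM$ for almost every $(x,M)$.

The main task is to construct independent standard normal functions $X_j$ of $M$ such that $X_j(T_xM)=X_j(M)+h_j(x)$. We obtain them from the drift of a small reversible move, in the spirit of Stein's exchangeable pairs [20]. The rate of the move is modelled on Barker's rule [3].

*Step 1: a reversible move.* Let $Q=B(z,\epsilon)$ have closure in $D$. For $x,y\in Q$, put $M^{xy}=e^{C_y-C_x}M$. Define a measure on $Q\times Q$ by

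$$\pi(dx,dy)=\frac{M(dx)\,dy}{|Q|\,\{M(Q)+M^{xy}(Q)\}}, \tag{7}$$

with density zero where the denominator is zero or infinite. Its total mass is at most one. Since $(T_xM)^{xy}=T_yM$, equation (2) gives, for bounded $F$,

$$E\int F(x,y,M)\,d\pi=E\iint_{Q\times Q}\frac{F(x,y,T_xM)}{|Q|\{T_xM(Q)+T_yM(Q)\}}\,dx\,dy=E\int F(y,x,M^{xy})\,d\pi .$$

Thus $P(dM)\pi(dx,dy)$ is invariant under the swap $(x,y,M)\mapsto(y,x,M^{xy})$.

Let $\nu$ be the probability measure on $Q$ proportional to $M+M^{xy}$, and let $\bar\nu$ be its mean. The swap leaves both unchanged. Define a vector and two matrices by

$$b_\epsilon(z)=\int\frac{x-y}{\epsilon^2}\,d\pi,\qquad w_\epsilon(z)=\int\frac{(x-y)(x-y)^T}{2\epsilon^2}\,d\pi,\qquad a_\epsilon(z)=\int\frac{(x-y)(x-\bar\nu)^T}{\epsilon^2}\,d\pi. \tag{8}$$

Set them to zero if $\overline Q\not\subset D$. They depend only on the restriction of $M$ to $Q$, and $|b_\epsilon|\le2/\epsilon$, $\|w_\epsilon\|\le2$, $\|a_\epsilon\|\le4$. Averaging each integrand with its image under the swap gives, for bounded $\Phi$,

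$$E\{b_\epsilon(z)\Phi(M)\}=E\int\frac{x-y}{2\epsilon^2}\{\Phi(M)-\Phi(M^{xy})\}\,d\pi \tag{9}$$

and

$$Ea_\epsilon(z)=Ew_\epsilon(z). \tag{10}$$

Replacing $M$ by $e^kM$ multiplies $\pi$ by $e^{k(x)}/\int e^kd\nu$. Suppose that $k$ is twice continuously differentiable on $Q$ with $\epsilon\|\nabla k\|=O(1)$, where norms are suprema over $Q$. Taylor expansion gives

$$b_\epsilon(z;e^kM)-b_\epsilon(z;M)=a_\epsilon(z;M)\nabla k(z)+O\big(\epsilon\|\nabla^2k\|+\epsilon\|\nabla k\|^2\big), \tag{11}$$

while $w_\epsilon(z)$ and $a_\epsilon(z)$ change by $O(\epsilon\|\nabla k\|)$. These bounds are uniform in $M$.

*Step 2: two properties of the drift.* Fix a bounded vector field $u$ with compact support in $D$, and put

$$Z_\epsilon=\int u(z)\cdot b_\epsilon(z)\,dz .$$

The first property is that, whenever $M$ and $T_xM$ belong to $\mathcal M$,

$$Z_\epsilon(T_xM)-Z_\epsilon(M)=\int u(z)^Ta_\epsilon(z;M)\nabla_zC(z,x)\,dz+o(1). \tag{12}$$

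Indeed, the region $|z-x|\le2\epsilon$ contributes $O(\epsilon^{d-1})$ to each side. Elsewhere, (11) with $k=C_x$ has error $O(\epsilon|z-x|^{-2})$, whose integral is $O(\epsilon\log(1/\epsilon))$.

The second property is that

$$\limsup_{\epsilon\to0}EZ_\epsilon^2<\infty. \tag{13}$$

Write $EZ_\epsilon^2$ as an integral over $(z,z')$ and put $r=|z-z'|$. The region $r\le4\epsilon$ contributes $O(\epsilon^{d-2})$. For $r>4\epsilon$ and $x,y\in B(z,\epsilon)$, the function $k=C_y-C_x$ satisfies, on $B(z',\epsilon)$,

$$\nabla k=O(\epsilon r^{-2}),\qquad\nabla^2k=O(\epsilon r^{-3}),\qquad\nabla k(z')=H(z,z')^T(y-x)+O(\epsilon^2r^{-3}).$$

Apply (9) at $z$ with $\Phi=u(z')\cdot b_\epsilon(z')$, and use (11) at $z'$ to evaluate $\Phi(M)-\Phi(M^{xy})$. The result is

$$E\big[\{u(z)\cdot b_\epsilon(z)\}\{u(z')\cdot b_\epsilon(z')\}\big]=E\big[u(z)^Tw_\epsilon(z)H(z,z')a_\epsilon(z')^Tu(z')\big]+O(\epsilon r^{-3}).$$

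The error has bounded integral over $r>4\epsilon$, since $d\ge2$. So does the main term, by (6) applied for each $M$ to $w_\epsilon u$ and $a_\epsilon^Tu$. This proves (13).

*Step 3: the limit of $w_\epsilon$.* Put $\epsilon_j=2^{-j}$ and average $(w_{\epsilon_j},a_{\epsilon_j})$ over $\sqrt n\le j\le n$. Along a subsequence, these averages converge weakly in $L^2(e^{-|z|}dz\,P(dM))$ to a pair $(\sigma,\sigma')$. The matrix $\sigma$ is symmetric and nonnegative definite. We claim that it is nonsingular for almost every $(z,M)$.

If not, there is a set $S$ of pairs $(z,M)$, with measure $|S|>0$ and with $z$ confined to a compact set $A$, on which $\sigma\xi=0$ for a measurable unit vector $\xi$. For large $j$, put

$$m_j(y,M)=T_yM\big(B(y,\epsilon_j/2)\big),\qquad \ell_j=\log(m_j/m_{j+1})\ge0 .$$

Positive dimension and (2) give $\liminf_n(-n^{-1}\log m_n)>0$ almost everywhere. By telescoping and Fatou's lemma, the Cesàro means of $\int_S\ell_j$ have positive lower limit.

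Also, with $r=\epsilon_j/4$,

$$\int_Se^{\ell_j}\le E\int_A\frac{M(B(x,2r))}{M(B(x,r))}\,M(dx)=O(1).$$

To see the last bound, cut $A$ by a grid of cubes of diameter $r/2$. Each cube contributes at most the mass of its $2r$-neighbourhood, and these neighbourhoods have bounded overlap.

For $\eta>0$, let $G_j=\{\ell_j\ge\eta\}$. By Cauchy–Schwarz,

$$\int_S\ell_j\le\eta|S|+c\,|S\cap G_j|^{1/2}.$$

Hence, for a small fixed $\eta$, the averages of $|S\cap G_j|$ over $\sqrt n\le j\le n$ have positive lower limit.

Now write $\epsilon=\epsilon_j$, and suppose that $(y,M)\in G_j$ and $|y-z|<\epsilon/2$. Then $Q=B(z,\epsilon)$ contains $B(y,\epsilon/2)$. On $Q\setminus B(y,\epsilon/4)$ we have $e^{C_y}=O(\epsilon^{-\gamma^2})$. Since $m_j\le(m_j-m_{j+1})/(1-e^{-\eta})$, it follows that

$$T_yM(Q)=O\big(\epsilon^{-\gamma^2}M(Q)\big).$$

For $x\in Q$ we have $e^{-C_x}=O(\epsilon^{\gamma^2})$ on $Q$. Therefore $M^{xy}(Q)=O(M(Q))$.

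Let $p_j(z,M)$ be the proportion of points $y\in B(z,\epsilon/2)$ with $(y,M)\in G_j$. For every $x$, at least half of these points satisfy $|\xi\cdot(x-y)|\ge c'p_j\epsilon$. So (7) and (8) give

$$\xi^Tw_{\epsilon_j}\xi\ge c''p_j^3\quad\text{on }S,$$

with $c''>0$. Local averages of the indicator of $S$ converge to that indicator in $L^1$, so $\int_Sp_j=|S\cap G_j|+o(1)$. By Jensen's inequality, the averages of $\int_S\xi^Tw_{\epsilon_j}\xi$ have positive lower limit. This contradicts $\sigma\xi=0$ and proves the claim.

We next reduce to the case of nonrandom $\sigma$. By an *averaging* we mean a sequence of nonrandom finite convex combinations over $\epsilon$, in which the largest $\epsilon$ used tends to zero. Mazur's lemma provides an averaging along which $(w_\epsilon,a_\epsilon)$ converges to $(\sigma,\sigma')$ in $L^2(e^{-|z|}dz)$, almost surely. Let $J(M)$ denote this limit when it exists, and a fixed extra value otherwise.

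By the observation following (11) and dominated convergence, $J(T_xM)=J(M)$. We may therefore multiply $F$ in (2) by any nonnegative function of $J$. Using a countable determining class of functions $F$, we find that almost every conditional law of $M$ given $J$ satisfies (2).

The conclusion of the theorem is preserved under mixtures, so it suffices to treat these conditional laws. Steps 1 and 2 apply to each of them. From now on, then, $\sigma$ and $\sigma'$ are nonrandom, and $\sigma(z)$ is positive definite for almost every $z$. By (10), $\sigma'=\sigma$.

*Step 4: the Gaussian variables.* Call a real function $U$ of $M$ *additive with increment $k$* if

$$U(T_xM)=U(M)+k(x)\quad\text{for almost every }(x,M),$$

where $k$ is nonrandom, continuous and in $W^{1,p}_{\rm loc}(D)$, with $p=2d$. By (2), we then have $U(M^{xy})=U(M)+k(y)-k(x)$ almost everywhere for $P(dM)\pi(dx,dy)$.

Let $v$ be a bounded vector field with compact support. Call $Z\in L^2(P)$ a *score for $v$* if it is additive with increment $k_v$ and

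$$E(Ze^{iU})=i\Big(\int v\cdot\nabla k\Big)Ee^{iU} \tag{14}$$

for every additive $U$, where $k$ is the increment of $U$. Linear combinations of scores are scores for the corresponding combinations of vector fields. Taking $U=tZ$ in (14) gives a differential equation for the characteristic function of $Z$. It shows that $Z$ is normal with mean zero and variance $\int v\cdot\nabla k_v$. We now show that every $v$ has a score.

First let $v=\sigma u$, with $u$ as in Step 2. By (13) and Mazur's lemma, further convex combinations of our averaging make $Z_\epsilon$ converge, in $L^2$ and almost surely, to some $Z$. The limits of $w_\epsilon$ and $a_\epsilon$ are unaffected. By (12), $Z$ is additive with increment $k_v$.

To check (14), take $\Phi=e^{iU}$ in (9). Then

$$\Phi(M)-\Phi(M^{xy})=e^{iU}\big[\,i\nabla k(z)\cdot(x-y)+O(R_\epsilon(z))\big],$$

where, by Morrey's inequality, we may take

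$$R_\epsilon(z)=\epsilon\Big(\frac1{|Q|}\int_Q|\nabla k-\nabla k(z)|^p\Big)^{1/p}+\epsilon^2\Big(\frac1{|Q|}\int_Q|\nabla k|^p\Big)^{2/p}.$$

Continuity of translation in $L^p$ shows that $R_\epsilon/\epsilon\to0$ in $L^1_{\rm loc}$. Hence

$$E(Z_\epsilon e^{iU})=iE\Big(e^{iU}\int u^Tw_\epsilon\nabla k\Big)+o(1),$$

and (14) follows on passing to the limit along the averaging.

For general $v$, let $v_n$ equal $v$ where the least eigenvalue of $\sigma$ exceeds $1/n$, and zero elsewhere. Each $v_n$ has a score. By the variance formula and (6), these scores form a Cauchy sequence in $L^2$. Since $k_{v_n}\to k_v$ pointwise, their limit is a score for $v$.

Because $D$ is connected and $\int f_j=0$, we can write $f_j=-\operatorname{div}v_j$ with $v_j$ smooth and compactly supported in $D$. Then $k_{v_j}=h_j$. Let $X_j$ be a score for $v_j$. A finite combination $\sum t_jX_j$ is centred normal with variance $\sum_{j,l}t_jt_l(f_j,f_l)=\sum t_j^2$. So the $X_j$ are independent standard normal variables, and

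$$X(T_xM)=X(M)+h(x).$$

*Step 5: identification of $M$.* Let $\mu=\mu_X$ be the chaos built from these variables. Applying (2) twice gives, for $F\ge0$,

$$E\iint F(x,y,X)\,M(dx)M(dy)=\iint e^{C(x,y)}EF\big(x,y,X+h(x)+h(y)\big)\,dx\,dy .$$

By (5), the same formula holds for $\mu$ with $C^\circ$ in place of $C$. Therefore, for relatively compact sets $A$ and $A'$,

$$E\{M(A)M(A')\mid X\}=e^{s^2}\mu(A)\mu(A').$$

The right-hand side is almost surely finite, even when the unconditional second moment is not. Expanding the square, we obtain

$$E\big[\{M(A)\mu(A')-M(A')\mu(A)\}^2\mid X\big]=0 .$$

Fix a ball $A'$ and let $A$ run through a countable determining class. This shows that $M=\Lambda\mu$, with $\Lambda=M(A')/\mu(A')$.

By (5), $\Lambda(T_xM)=e^{s^2}\Lambda(M)$, so $\log\Lambda$ is additive with constant increment. Apply (14) with $Z=\sum t_jX_j$ and $U=\tau Z+t\log\Lambda$, and integrate the resulting differential equation in $\tau$. We get

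$$Ee^{iZ+it\log\Lambda}=Ee^{iZ}\,Ee^{it\log\Lambda}.$$

Thus $\Lambda$ is independent of $X$. Finally, (2) with $F=I(x\in A')F_0(\Lambda)$ reduces to (1) for $F_0$. □

*Remarks.* Positive dimension was used only to show that $\sigma$ is nonsingular. Connectedness was used only to write each $f_j$ as a divergence. The condition $d\ge2$ is essential to the estimates of Step 2.

## 3. Examples of solutions

### 3.1. Cases in which the chaos is the only solution

Let $D$ be a bounded planar domain, and let $C$ be $2\pi\gamma^2$ times the Dirichlet Green function of $-\Delta$, with $0<\gamma<2$. Here $s>0$ would place the constant function $1$ in $H^1_0(D)$, which is impossible. So (2) characterises the Liouville quantum gravity measure of [9], normalised to have Lebesgue mean. It does so among all random Radon measures if $\gamma<\sqrt2$, and among those of positive dimension if $\sqrt2\le\gamma<2$.

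Similarly, $s=0$ for any stationary kernel (3) on $\mathbb R^d$ that tends to zero at infinity, as one sees by spreading out $f$ in (4).

The case $\gamma=0$ includes the exponential covariance. Coeurjolly, Møller and Waagepetersen [8] showed that if $M$ directs a log Gaussian Cox process, then the reduced Palm version at $x$ is the Cox process directed by $T_xM$. For any Cox process of unit intensity, that statement is equivalent to (2). For kernels of the form (3) with $s=0$, Theorem 1 therefore gives the converse within the class of Cox processes.

### 3.2. Cases with a free constant

Add a constant $\tau^2>0$ to any kernel in Section 3.1. Then $s=\tau$, and the solutions in Theorem 1 correspond to the solutions of (1). In particular, $\Lambda$ may be the normalised square of any of the doubly symmetric variables constructed in [11] that has the appropriate ratio of median to mode. Without the constant, none of that freedom is available.

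### 3.3. Cascades

Some regularity of $C$ off the diagonal is necessary. Attach independent copies of a solution $\Lambda$ of (1), with parameter $\tau$, to the dyadic subcubes of $(0,1)^d$. Suppose that $0<\tau^2<d\log2$. The resulting multiplicative cascade $M$ converges in $L^2$ [13].

Weighting by the mass at $x$ weights each variable attached to a cube containing $x$. By (1), this multiplies each of those variables by $e^{\tau^2}$. Hence (2) holds, with $C(x,y)$ equal to $\tau^2$ times the number of dyadic cubes containing both points. This kernel is at most $\gamma^2\log(1/|x-y|)+O(1)$, with $\gamma^2=\tau^2/\log2<d$.

The cascade has dimension $d-E(\Lambda\log\Lambda)/\log2$ [13]. Give $\Lambda$ the lognormal density multiplied by the Stieltjes factor

$$1+\theta\sin\{2\pi(\log y+\tau^2/2)/\tau^2\},\qquad|\theta|\le1 .$$

Then $E(\Lambda\log\Lambda)=\tau^2/2+2\pi\theta e^{-2\pi^2/\tau^2}$. These solutions of one and the same equation have different dimensions, so they do not differ merely by a random constant.

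## 4. Further remarks

The method of moments is unavailable for proving convergence to a log-correlated chaos. Theorem 1 supplies a substitute that refers only to the approximating measures. Write $M(f)=\int f\,dM$.

**Corollary 1.** *In the setting of Theorem 1, let $\gamma^2<d$ and $s=0$. Let $M_n$ be random measures with $EM_n(dx)\le c\,dx$ for a fixed constant $c$. Then $M_n$ converges in law, for the vague topology, to the chaos with covariance $C$ if and only if*

$$E\big\{M_n(f)e^{-M_n(\phi)}\big\}-\int f(x)\,E\exp\{-M_n(\phi e^{C_x})\}\,dx\longrightarrow0 \tag{15}$$

*for all continuous compactly supported $f$ and $\phi$ with $0\le f\le\phi$.*

*Proof.* The sequence is tight. Suppose that a subsequence converges in law to $M$, so that $EM(dx)\le c\,dx$. The first term of (15) is the mean of a bounded continuous functional. In the second term, replacing $e^{C_x}$ by $\min(e^{C_x},R)$ causes an error of at most

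$$c\iint f(x)\phi(y)\big(e^{C(x,y)}-R\big)_+\,dx\,dy .$$

This tends to zero as $R\to\infty$, because $\gamma^2<d$. Hence the left-hand side of (15) converges along the subsequence to the same expression for $M$.

By uniqueness for Laplace functionals, that expression vanishes for all $f$ and $\phi$ exactly when (2) holds. Theorem 1 completes the proof. □

For a process with continuous paths, a different argument dispenses with both the smoothness of $C$ and the restriction on $d$. Let $\mathcal T$ be a path-connected metric space. Define $(f,f')$ and $s^2$ as before, using finitely supported functions on $\mathcal T$ and sums in place of integrals.

**Theorem 2.** *Let $Y$ be a positive process on $\mathcal T$ with continuous paths and with $EY(t)^2$ locally bounded. Suppose that, for some real kernel $C$,*

$$E\{Y(t)F(Y)\}=EF(e^{C_t}Y)\quad\text{for all }t\text{ and all measurable }F\ge0. \tag{16}$$

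*Then $C$ is a continuous covariance, and $Y$ is distributed as $\Lambda Y_0$. Here $Y_0$ has mean one, $\log Y_0$ is Gaussian with covariance $C-s^2$, and $\Lambda$ is an independent solution of (1).*

*Proof.* We have $EY(t)=1$ and $E\{Y(t)Y(t')\}=e^{C(t,t')}$, so $C$ is symmetric. Put $X(t)=\log Y(t)+C(t,t)/2$ and $X(f)=\sum f(t)X(t)$. Iterating and inverting (16) gives, for every finitely supported integer-valued $n$,

$$E\{e^{X(n)-(n,n)/2}F(X)\}=EF(X+Cn), \tag{17}$$

where $Cn=\sum n(t)C_t$. Since $Ee^{X(n)}Ee^{-X(n)}\ge1$, we have $(n,n)\ge0$. By scaling, $C$ is nonnegative definite.

Let $\rho(t,t')$ be the length of $\delta_t-\delta_{t'}$ with respect to $(\cdot,\cdot)$. Then

$$e^{\rho(t,t')^2}=E\{Y(t)/Y(t')\}\,E\{Y(t')/Y(t)\}.$$

By (17), these ratios are locally bounded in $L^2$, so $\rho(t,t')\to0$ as $t'\to t$. Thus $C$ and $X$ are continuous.

Fix a compact connected set $A$. Let $N(\epsilon)$ be the least number of open $\rho$-balls of radius $\epsilon$, centred in $A$, that cover it. We first show that

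$$\log N(\epsilon)=o(\epsilon^{-2}). \tag{18}$$

The argument adapts the translation proof of the dual Sudakov inequality ([14], Section 3.3).

By (17), separability and continuity, $X(t)=X(t')$ almost surely for all pairs in $A$ with $\rho(t,t')=0$. By compactness, the paths are therefore uniformly $\rho$-continuous on $A$.

Fix $\eta>0$. Let $t_1,\ldots,t_L\in A$ be $\epsilon$-separated and within $2\epsilon$ of some $t_0\in A$. Let $\mathcal E$ be the set of functions with oscillation at most $\eta$ on $\{t_0,\ldots,t_L\}$. For small $\epsilon$, we have $P(X\in\mathcal E)\ge1/2$, whatever the choice of points.

Put $m=\lfloor2\eta/\epsilon^2\rfloor+1$ and $n_i=m(\delta_{t_i}-\delta_{t_0})$. For $i\ne l$, the values of $C(n_i-n_l)$ at $t_i$ and $t_l$ differ by $m\rho(t_i,t_l)^2>2\eta$. So the events $\{X+Cn_i\in\mathcal E\}$ are disjoint. By (17), each has probability at least $\frac12\exp(-m\eta-2m^2\epsilon^2)$. Therefore

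$$\log L\le\{10\eta^2+o(1)\}\,\epsilon^{-2}.$$

As $\eta$ is arbitrary, $\log N(\epsilon)\le\log N(2\epsilon)+o(\epsilon^{-2})$. Summing over dyadic scales gives (18).

Now put $R(f)=Ee^{X(f)-(f,f)/2}$. By (17) and Hölder's inequality, $R$ is finite, and $R(f+n)=R(f)$ for integer-valued $n$. Take $n=\delta_t-\delta_{t'}$ with $\rho(t,t')\le\epsilon$. The function $\alpha\mapsto R(f+\alpha n)$ is entire and has period one. For real $\alpha$ and $\theta$,

$$|R(f+(\alpha+i\theta)n)|\le R(f+\alpha n)\,e^{\theta^2\epsilon^2/2}.$$

Shifting the contour shows that its Fourier coefficients satisfy $|c_j|\le c_0e^{-2\pi^2j^2/\epsilon^2}$. Hence, as $\epsilon\to0$,

$$\log R(f+\alpha n)-\log R(f)=O(e^{-2\pi^2/\epsilon^2}),$$

uniformly in real $f$ and $\alpha$.

By connectedness and (18), any two points of $A$ are joined by a chain of $e^{o(\epsilon^{-2})}$ links of $\rho$-length at most $\epsilon$. Sum the last estimate along the chain and let $\epsilon\to0$. Since $\mathcal T$ is path-connected, we conclude that $R(f)=r(\sum f)$ for a function $r$ with period one. With $\alpha=\sum f$, this says

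$$Ee^{X(f)}=\exp\big[\{(f,f)-s^2\alpha^2\}/2\big]\cdot e^{s^2\alpha^2/2}\,r(\alpha).$$

Take $f=\alpha f_n$, where $\sum f_n=1$ and $(f_n,f_n)\to s^2$. This exhibits $e^{s^2\alpha^2/2}r(\alpha)$ as an everywhere finite limit of moment generating functions. It is therefore the moment generating function of some variable $W$.

Thus $X$ is distributed as $W$ plus an independent centred Gaussian process with covariance $C-s^2$. Periodicity of $r$ is equivalent to (1) for $\Lambda=e^{W-s^2/2}$. □

We can now return to the question of [11]. Call a positive process $Y$ *log-symmetric* if $Y/\delta$ and $\delta/Y$ have the same law for some positive function $\delta$. Call it *R-symmetric* if, for every $t$, $E\{1/Y(t)\}$ is finite and $Y$ is log-symmetric after weighting by $1/Y(t)$. For a single variable with density $f$, the second condition reads $f(\theta y)=f(\theta/y)$, which is the definition in [16]. A process or variable with both properties is *doubly symmetric*.

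**Corollary 2.** *A positive process on $\mathcal T$ with continuous paths and locally bounded second moments is doubly symmetric if and only if it is distributed as a lognormal process times an independent doubly symmetric random variable. If such a process is constant or lognormal at a single point, then it is a lognormal process.*

*Proof.* Sufficiency is immediate. For necessity, note that $\delta$ is continuous because $Y$ is, so we may take $\delta=1$. Let $V=\log Y$, and let $\kappa_t$ be its centre of symmetry after weighting by $1/Y(t)$. Using the two symmetries in turn,

$$E\{e^{-V(t)}F(V)\}=E\{e^{-V(t)}F(2\kappa_t-V)\}=E\{e^{V(t)}F(2\kappa_t+V)\}.$$

Replace $F(V)$ by $e^{V(t)}F(V-2\kappa_t)$. This shows that $Y^2/EY^2$ satisfies (16) with $C_t=-4\kappa_t$, and that $EY(t)^2=e^{C(t,t)/2}$.

It follows that $EY(t)^4=\{EY(t)^2\}^4$ is locally bounded, and hence that $EY(t)^2$ is continuous. Theorem 2, applied to $Y^2/EY^2$, gives the factorisation. Dividing moment generating functions shows that the scalar factor inherits both symmetries. The last assertion follows from Cramér's decomposition theorem. □

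So the uniqueness suggested in [10], although false for a single variable, holds for every process in Corollary 2 that starts from a fixed value.

Two cases are not covered by Theorem 1: logarithmic kernels in dimension $d=1$, and possible solutions without positive dimension when $d\le\gamma^2<2d$. We conjecture that its conclusion holds in both.
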